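# Quickest Detection of Non-Stationary Changes with Limited Memory: A Phase Transition at Square-Root Information Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest detection of a change to a known but non-stationary regime is studied for procedures that store only $S$ bits. At false alarm rate $\alpha$, the delay is known to be at least about $g^{-1}(|\log\alpha|)$, where $g$ is the cumulative Kullback-Leibler divergence after the change. The general procedures proposed for this setting are not recursive and keep a window of that length. The memory actually required is determined here, up to logarithmic factors, for fading changes in one-parameter exponential families with $g(n)\asymp n^\beta$, $0<\beta<1$, $\beta\ne1/2$. If $\beta>1/2$ and the observations are not binary, a recursive procedure with $(\log|\log\alpha|)^3$ bits is asymptotically optimal. If $\beta<1/2$, about $|\log\alpha|^{(1-\beta)/\beta}$ bits are sufficient, and they are necessary for almost every sign pattern of the change. Below this threshold every procedure has delay at least $\alpha^{-1+o(1)}$, while ignoring the data gives $\alpha^{-1}$. The trade-off between memory and delay in this range is also identified. For binary observations, the same worst-case threshold holds for every $\beta<1$. Extensions to faster growth and to vector observations are given.

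**Index Terms:** Quickest change detection, non-stationary observations, finite memory, recursive procedures, window-limited CuSum procedure.

## I. Introduction

Quickest change detection (QCD) asks for an alarm soon after the distribution of an observed sequence changes, subject to a bound $\alpha$ on the false alarm rate. When the observations are independent and identically distributed on each side of the change, Page's Cumulative Sum (CuSum) procedure [2] is minimax optimal [3], [4]. It is also recursive: it carries one number from each observation to the next.

This property is lost when the post-change observations are non-stationary. Each hypothesized change point then predicts a different future and needs its own likelihood ratio. The standard remedy, due to Willsky and Jones [6] and Lai [7], is to keep the hypotheses in a sliding window.

Liang, Tartakovsky and Veeravalli [1] extended this theory to models in which the cumulative Kullback-Leibler (KL) divergence $g(n)$ grows nonlinearly. With $b=|\log\alpha|$, they obtained the first-order lower bound $d=g^{-1}(b)$ on the delay, and gave conditions under which a window of length about $d$ attains it. They also observed that the CuSum statistic has no recursive form. Later work on growing signals [8] and unknown post-change evolutions [9] likewise keeps one statistic per hypothesized change point. Recursions are known under special structure, such as finitely many transient phases [10] or a stationary least favorable law [11].

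These results leave open whether the window is a feature of CuSum or a requirement of the problem. We answer this question for fading changes, in which a parameter is displaced by $\pm a_j$ at the $j$th post-change observation, with known signs. The answer changes abruptly at $g(n)\asymp\sqrt n$.

The reason is that a procedure which misses the onset of a fading change may wait a time of order $1/\alpha$. It therefore needs a very reliable way to find the change later, without knowing its age. A statistic that ignores the signs collects information of order $\sum_j a_j^4$, and this series converges when $g$ grows as a power less than $1/2$. In that regime, we show that $S$ bits can extract essentially only the information in those observations for which $a_j^2\gtrsim1/S$.

Finite-memory testing goes back to Hellman and Cover [12]; see [13] for a survey. Our first converse builds on Shamir's idea [14] that a small state cannot be informative about many alternatives at once. Memory bounds for learning were proved in [15], [16], and the optimal dependence on label noise was obtained recently in [17]. Those bounds use random covariates revealed online. Here all waveforms are fixed in advance and the procedure may be tailored to them, as in pseudorandomness for branching programs [18]. To our knowledge, no memory lower bound was previously available for QCD with known non-stationary distributions.

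The paper makes four contributions.

1. We prove a non-asymptotic lower bound on the delay of every $S$-bit procedure when $g$ grows more slowly than $\sqrt n$. It rules out every recursion of fixed dimension whose range and precision are polynomial in $1/\alpha$.
2. We extend this bound to all sublinear power growth for binary observations, by a different argument.
3. We construct a recursive list-limited CuSum procedure. Above square-root growth, for non-binary families, it is asymptotically optimal with $\log^3b$ bits.
4. We construct procedures that match the lower bounds up to logarithmic factors in the memory. The threshold for optimality is about $d/b$ bits.

Section II gives the lower bounds. Section III gives the procedures and the main result, Theorem III.2. Section IV treats two extensions, and Section V concludes. The longer proofs of lemmas are in the Appendix.

## II. Information Bounds under a Memory Constraint

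Let $p_\mu(x)=p_0(x)e^{\mu x-\psi(\mu)}$ be an exponential family in which $p_0$ has mean 0 and variance 1. One-parameter Gaussian, Poisson, gamma, beta and binomial models take this form in terms of their standardized sufficient statistic. The family is *binary* if $p_0$ is supported on two points.

Fix $\theta\in(0,1/2)$ and $a>0$ such that $\psi$ is finite on a neighborhood of $[-2a,2a]$. Under $\mathbb P_\nu$ the observations $X_n$ are independent, with density $p_0$ for $n<\nu$ and $p_{\mu_{n,\nu}}$ for $n\ge\nu$, where
$$
\mu_{n,\nu}=s_{n,\nu}\,a_{n-\nu+1},\qquad a_j=aj^{-\theta},\qquad s_{n,\nu}\in\{-1,1\}. \tag{1}
$$
The signs are known, and $\mathbb P_\infty$ denotes the law without a change. We call $n-\nu+1$ the *age* of the change. The Gaussian model with all signs positive is the decaying-mean example of [1].

Since $D(p_\mu\|p_0)=\mu^2/2+O(|\mu|^3)$, the cumulative KL divergence is asymptotic, uniformly in $\nu$ and the signs, to
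$$
g(n):=\frac12\sum_{j\le n}a_j^2\asymp n^\beta,\qquad \beta:=1-2\theta. \tag{2}
$$
We interpolate $g$ linearly and write
$$
b=|\log\alpha|,\qquad d=g^{-1}(b),\qquad \kappa=\frac{1-\beta}{\beta},
$$
so that $b^\kappa\asymp d/b$. The positive constants $c,C$ may depend on the model and change from line to line. They never depend on $S$ or $\alpha$.

An *$S$-bit procedure* has a state $M_n$ in a set of at most $2^S$ elements, updated by
$$
M_n=\Psi_n(M_{n-1},X_n,U_n), \tag{3}
$$
where the $U_n$ are independent uniform variables. Its stopping time $\tau$ is the entrance time to an absorbing alarm state. The measurable maps $\Psi_n$ may depend arbitrarily on $n$, $\alpha$ and the whole model. Thus only what is remembered about the data is charged.

### A. Known Results without a Memory Constraint

Let $\mathcal F_n$ be generated by $(X_i,U_i)_{i\le n}$. The delay measures of Lorden [3] and Pollak [5] are
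$$
\mathrm{WADD}(\tau)=\sup_\nu\operatorname*{ess\,sup}\mathbb E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad
\mathrm{SADD}(\tau)=\sup_\nu\mathbb E_\nu[\tau-\nu+1\mid\tau\ge\nu].
$$
They satisfy $\mathrm{SADD}\le\mathrm{WADD}$. Let $\mathcal C_\alpha=\{\tau:\mathbb E_\infty\tau\ge1/\alpha\}$, and let $\mathcal C_\alpha(S)$ be the subclass of $S$-bit procedures. Put
$$
Z_{n,k}=\mu_{n,k}X_n-\psi(\mu_{n,k}),\qquad \lambda_{n,k}=\sum_{t=k}^nZ_{t,k},
$$
with $Z_{n,k}=0$ for $n<k$.

For model (1), the information bound of [1], [7] states that
$$
\inf_{\tau\in\mathcal C_\alpha}\mathrm{SADD}(\tau)\ge(1-o(1))\,d\qquad(\alpha\to0). \tag{4}
$$
We recall the argument. Let $n=\lfloor g^{-1}((1-2\varepsilon)b)\rfloor$. Some $\nu$ satisfies $\mathbb P_\infty(\tau<\nu+n\mid\tau\ge\nu)\le n\alpha$, since otherwise $\mathbb E_\infty\tau<1/\alpha$. Under $\mathbb P_\nu$, this conditional probability is at most
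$$
n\alpha e^{(1-\varepsilon)b}+\mathbb P_\nu\big(\lambda_{\nu+n-1,\nu}>(1-\varepsilon)b\big),
$$
which tends to zero by Chebyshev's inequality.

The matching upper bound in [1] assumes that a test started at any time after the change succeeds with high probability. This fails for fading changes, so we prove attainability directly in Section III.

### B. Information Bounds below Square-Root Growth

The first lemma turns a bound on the information in the state into a bound on the delay. We write $\mathrm{TV}$ for total variation distance.

**Lemma II.1.** *Let $\alpha<1/8$ and $\tau\in\mathcal C_\alpha(S)$. Let $N$ be the largest power of two with $8N<1/\alpha$. There is a multiple $\ell\ge0$ of $2N$ such that $\mathbb P_\infty(\tau>\ell+2N\mid\tau>\ell)\ge3/4$.*

*Let $\Pi_\nu$ be the $\mathbb P_\nu$-law of $M_{\ell+2N}$ given $\tau>\ell$. For every $\nu\in(\ell,\ell+N]$ and every law $Q$ with $\mathrm{TV}(Q,\Pi_\infty)\le1/4$,*
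$$
\mathrm{SADD}(\tau)\ge\frac{1}{64\alpha}\,e^{-2D(Q\|\Pi_\nu)}. \tag{5}
$$

*Proof.* If no such $\ell$ existed, then $\mathbb E_\infty\tau\le2N\sum_{k\ge0}(3/4)^k=8N<1/\alpha$.

Let $p$ be the $\Pi_\nu$-probability that no alarm has occurred. The $Q$-probability of this event is at least $1/2$. Data processing therefore gives $D(Q\|\Pi_\nu)\ge\frac12\log(1/p)-\log2$. Finally, $\mathrm{SADD}(\tau)\ge Np$ and $N\ge1/(16\alpha)$. ∎

The next lemma limits what $S$ bits can retain about many weak alternatives.

**Lemma II.2.** *Let $T$ be sufficiently large and $B\le T$. Suppose that $m_1,\dots,m_q\in\mathbb R^B$ satisfy*
$$
\|m_J\|\le\log^{-2}T,\qquad \sum_J\langle m_J,x\rangle^2\le\Gamma\|x\|^2\quad\text{for all }x.
$$
*Let $M$ be a randomized function of independent $X_1,\dots,X_B$ with at most $2^S$ values. Denote its law by $P_0$ when $X_t\sim p_0$, and by $P_J$ when $X_t\sim p_{m_J(t)}$. Then*
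$$
\sum_{J=1}^qD(P_0\|P_J)\le C\,\Gamma S\log^4T+qT^{-2}. \tag{6}
$$

See the Appendix for the proof.

Call a sequence $(r_j)$ *flat* if, for all $n$,
$$
\sup_\omega\Big|\sum_{j\le n}r_je^{ij\omega}\Big|\le C\sqrt{n\log(2n)}. \tag{7}
$$

**Example II.1.** Almost every sequence of independent fair signs is flat [21]. The Rudin-Shapiro sign sequence is an explicit example, for which the left side of (7) is at most $5\sqrt n$ [22].

Both converses use the following partition of time. A *dyadic interval* is a set of integers $(l,l+T]$, where $T$ is a power of two dividing $l$. Let $t_T(\nu)$ be the multiple of $T$ in $[\nu+T,\nu+2T)$. Then $(t_T(\nu),t_{2T}(\nu)]$ consists of one or two dyadic intervals of length $T$, and we say that $\nu$ *uses* them. Three facts follow directly.

- The intervals used by a given $\nu$ are disjoint.
- On a used interval of length $T$, the age lies in $(T,4T]$.
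- The interval $(l,l+T]$ can be used only by the $2T$ change points in $(l-3T,l-T]$.

Given $S\ge2$, let $T_0$ be the least power of two, above a sufficiently large constant, such that $Sa_T^2\log^9T\le1$ for all $T\ge T_0$. Then
$$
g(2T_0)\le C(S\log^9S)^{1/\kappa}. \tag{8}
$$
The post-change times consist of the *onset* $[\nu,t_{T_0}(\nu)]$, of length at most $2T_0$, followed by the used intervals of length at least $T_0$.

**Theorem II.1.** *Suppose that $\beta<1/2$ and $s_{n,\nu}=r_{n-\nu+1}$ for a flat sequence $(r_j)$. Then, for all $\alpha<1/8$, $S\ge2$ and $\tau\in\mathcal C_\alpha(S)$,*
$$
\mathrm{SADD}(\tau)\ge\frac1\alpha\exp\big\{-C(S\log^9S)^{1/\kappa}\big\}. \tag{9}
$$

*Proof.* Take $\ell$ and $N$ from Lemma II.1, and condition throughout on $\tau>\ell$. Cut each dyadic interval of length $T\ge T_0$ into at most $CTa_T^2\log^4T$ consecutive blocks, each of length at most $a_T^{-2}\log^{-4}T$.

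For a block $G=(l,l']$, define
$$
D_G(\nu)=\mathbb E_\infty D\big(\mathbb P_\infty(M_{l'}\in\cdot\mid M_l)\,\big\|\,\mathbb P_\nu(M_{l'}\in\cdot\mid M_l)\big).
$$
The states at the cut points form a Markov chain under both measures. Also, $D(p_0\|p_\mu)=\psi(\mu)\le C\mu^2$. The chain rule and data processing give
$$
D(\Pi_\infty\|\Pi_\nu)\le Cg(2T_0)+\sum_I\sum_{G\subset I}D_G(\nu),
$$
where $I\subset(\ell,\ell+2N]$ ranges over the intervals of length at least $T_0$ used by $\nu$.

Fix $G\subset I$ with $|I|=T$. Consider the matrix $(\mu_{t,\nu})$ indexed by $t\in G$ and by the $\nu$ that use $I$. It is a submatrix of convolution on $\ell^2(\mathbb Z)$ with the sequence $a_jr_j\mathbf 1\{T<j\le4T\}$. By (7) and summation by parts, its operator norm is at most
$$
\sup_\omega\Big|\sum_{T<j\le4T}a_jr_je^{ij\omega}\Big|\le Ca_T\sqrt{T\log T}.
$$
Apply Lemma II.2 for each value of $M_l$, with $\Gamma=CTa_T^2\log T$ and $q\le2T$. This yields
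$$
\sum_{\nu\text{ using }I}D_G(\nu)\le CSTa_T^2\log^5T.
$$

Now sum over the blocks of $I$, over the at most $2N/T$ intervals of length $T$, and over powers of two $T$:
$$
\frac1N\sum_{\nu=\ell+1}^{\ell+N}D(\Pi_\infty\|\Pi_\nu)\le Cg(2T_0)+C\sum_{T\ge T_0}STa_T^4\log^9T.
$$
Here $Ta_T^4\asymp T^{2\beta-1}$ and $\beta<1/2$. The last sum is therefore at most a constant times its first term, which is at most $T_0a_{T_0}^2\le2g(T_0)$.

Hence some $\nu$ has $D(\Pi_\infty\|\Pi_\nu)\le Cg(2T_0)$. Taking $Q=\Pi_\infty$ in (5) and using (8) proves the claim. ∎

*Remark.* For $\beta<1/2$ we have $\kappa>1$. Every procedure with $S=O(b)$ bits thus has delay at least $\alpha^{-1+o(1)}$. This includes any fixed number of real registers with range and precision polynomial in $1/\alpha$. Some limit on precision is needed for the question to have content, since one exact real number can encode all past data.

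### C. Information Bounds for Binary Observations

For $\beta\ge1/2$ the series in the last proof diverges, and adding the information in short blocks no longer suffices. We must show that the procedure also loses what it learned from earlier blocks. The following bound does this, since it grows only logarithmically with the length of the interval.

**Lemma II.3.** *Let $T=2^K\ge2$. Let $z_{t,J}$, for $1\le t\le T$ and $1\le J\le2T$, be independent centered random variables with $|z_{t,J}|\le\rho\le1$. With positive probability, the following holds simultaneously for all $S\ge1$, all $S$-bit procedures and all laws of the initial state.*

*Let $P_J$ be the law of $M_T$ when the inputs are independent signs with means $z_{1,J},\dots,z_{T,J}$. Let $P_0$ be its law when they are fair. Then, for an absolute constant $C$,*
$$
\frac1{2T}\sum_{J=1}^{2T}\mathrm{TV}(P_J,P_0)\le CK^{7/2}\rho\sqrt S. \tag{10}
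$$

See the Appendix for the proof.

**Theorem II.2.** *For every binary family and every $\beta\in(0,1)$, there are signs $(s_{n,\nu})$ such that (9) holds for all $\alpha<1/8$, $S\ge2$ and $\tau\in\mathcal C_\alpha(S)$.*

*Proof.* On a two-point support, $p_\mu(x)/p_0(x)=1+\psi'(\mu)x$. Let $x_0$ be the larger absolute value of the two points. If $Y$ is a sign with mean $x_0\psi'(\mu)$, and $X$ is drawn from $p_0(x)(1+Yx/x_0)$, then $X\sim p_\mu$. On a used interval of large length $T$, we may thus regard the procedure as reading signs with means $x_0\psi'(\mu_{t,\nu})$. These means are bounded by $Ca_T\le1$.

Since $\psi'(-\mu)<0<\psi'(\mu)$ for $\mu>0$, the signs $s_{t,\nu}$ can be drawn independently so that the means are centered. The $T\times2T$ array of amplitudes is the same for all dyadic intervals of length $T$. For each large $T$, fix one array of signs satisfying (10). Assign it to every interval of that length, for the change points that use the interval. The assignments do not conflict, and they do not depend on $S$ or $\alpha$. The remaining signs are arbitrary.

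Let $Q_\nu$ be defined like $\Pi_\nu$, but with $p_0$ replacing the post-change densities on the onset. Then $D(Q_\nu\|\Pi_\nu)\le Cg(2T_0)$.

Pass from $Q_\nu$ to $\Pi_\infty$ by removing the signal from the used intervals one at a time, earliest first. At each step, the state entering the interval has its no-change law, and the two processes have the same transitions after the interval. So (10) bounds the total cost of that interval over all $\nu$. Therefore
$$
\frac1N\sum_{\nu=\ell+1}^{\ell+N}\mathrm{TV}(Q_\nu,\Pi_\infty)\le C\sum_{T\ge T_0}a_T\sqrt S\,\log^{7/2}T\le\frac{C}{\log T_0}\le\frac14,
$$
where $T$ runs over powers of two. Apply (5) with $Q=Q_\nu$ for a suitable $\nu$, and use (8). ∎

## III. Asymptotically Optimal Procedures with Limited Memory

Our procedures run a fast test that occasionally fails alongside a slow test that fails very rarely. We begin with the estimates common to both.

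For a finite set $G$ of times at or after $k$, let $\lambda_G=\sum_{t\in G}Z_{t,k}$ and $v=\frac12\sum_{t\in G}\mu_{t,k}^2$. For fixed $u\in(0,1)$, expanding $\psi$ gives
$$
\mathbb E_ke^{-u\lambda_G}=\mathbb E_\infty e^{(1-u)\lambda_G}=e^{-u(1-u)v(1+o(1))}\qquad(v\to\infty).
$$
The error is uniform because $a_j\to0$. Hence, for large $v$,
$$
\mathbb P_k(\lambda_G\le y)\le e^{uy-u(1-u)v(1+o(1))},\qquad \mathbb P_\infty(\lambda_G\ge0)\le e^{-v/5}. \tag{11}
$$
Moreover, $\mathbb E_\infty e^{2\lambda_G}\le e^{Cv}$. By the Cauchy-Schwarz inequality, every event $E$ determined by $(X_t)_{t\in G}$ satisfies
$$
\mathbb P_k(E)^2\le e^{Cv}\,\mathbb P_\infty(E). \tag{12}
$$

*Finite precision.* All horizons below are polynomial in $b$. Record each observation on a grid of mesh $b^{-C'}$ in $[-b^2,b^2]$, with an overflow symbol. Replace $Z_{t,k}$ by its infimum over the recorded cell, rounded down to a multiple of $b^{-C'}$, and by $-\infty$ on overflow.

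This only lowers the statistics, so all upper-tail bounds remain valid. For large $C'$, it lowers them by at most 1 over any of our horizons, outside an event of probability at most $\alpha^2$. Each stored number then takes $O(\log b)$ bits. These errors do not affect the conclusions, and we suppress them in the notation.

### A. The List-Limited CuSum Procedure

Fix large constants $A$ and $R$, and let $L$ be the least integer with $g(L)\ge A\log b$. A hypothesized change point $k$ is *admitted* at time $k+L-1$ if $\lambda_{k+L-1,k}\ge0$.

The list $\mathcal L_n$ contains the $L$ most recent time points, together with the $RL$ most recently admitted points of age at most $2d$. Keeping a short list of survivors is a familiar idea in sequential decoding [19]. With $h=b+\log6$, define
$$
\tau_L=\inf\Big\{n:\max_{k\in\mathcal L_n}\lambda_{n,k}\ge h\Big\}.
$$
The list is updated recursively and occupies $O((\log b)^{1+1/\beta})$ bits.

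A *backup* with horizon $n_1$ and failure probability $\eta$ is a stopping time $\tau_B$ such that, for all $n$ and $\nu$,
$$
\mathbb P_\infty(\tau_B\le n)\le n\alpha/6,\qquad \mathbb P_\nu(\tau_B\ge\nu+n_1\mid\mathcal F_{\nu-1})\le\eta. \tag{13}
$$
Let $\tau_G$ be an independent geometric time with parameter $\alpha/6$, and set $\tau^*=\min(\tau_L,\tau_B,\tau_G)$.

**Lemma III.1.** *The procedure $\tau^*$ belongs to $\mathcal C_\alpha$.*

*Proof.* For each $k$, the maximal inequality for nonnegative martingales gives $\mathbb P_\infty(\sup_n\lambda_{n,k}\ge h)\le\alpha/6$. Thus $\mathbb P_\infty(\tau^*\le n)\le n\alpha/2$, and $\mathbb E_\infty\tau^*\ge\sum_{n\ge0}(1-n\alpha/2)^+\ge1/\alpha$. ∎

**Theorem III.1.** *Suppose that $n_1$ is at most a fixed power of $b$. For sufficiently large $A$ and $R$, uniformly in the signs,*
$$
\mathrm{WADD}(\tau^*)\le(1+o(1))\,d+6\eta/\alpha. \tag{14}
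$$

*Proof.* By (11), the true change point $\nu$ is admitted except with probability $e^{-g(L)/5}$. It can be displaced before age $2d$ only if some $k\in[\nu+RL,\nu+2d]$ is admitted.

Admission of such a $k$ has $\mathbb P_\infty$-probability at most $e^{-g(L)/5}$. On the $L$ observations that determine it, the true signal has $v\le R^{-2\theta}g(L)$. For large $R$, (12) therefore bounds its $\mathbb P_\nu$-probability by $e^{-g(L)/20}$.

Fix a small $\varepsilon>0$, and let $n_\varepsilon=\lceil g^{-1}((1+3\varepsilon)b)\rceil\le2d$. Taking $u=\varepsilon$ in (11) gives $\mathbb P_\nu(\lambda_{\nu+n_\varepsilon-1,\nu}<h)\le e^{-\varepsilon^2b}$ for large $b$. All these events depend only on post-change observations, so
$$
\mathbb P_\nu(\tau_L\ge\nu+n_\varepsilon\mid\mathcal F_{\nu-1})\le3d\,b^{-A/20}+e^{-\varepsilon^2b}=:\xi.
$$

Sum the tail probabilities of the delay, splitting the sum at $n_\varepsilon$ and $n_1$. Beyond $n_1$, use (13) and the geometric time. We obtain
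$$
\mathrm{WADD}(\tau^*)\le n_\varepsilon+n_1\xi+6\eta/\alpha.
$$
For large $A$ we have $n_1\xi\to0$. Finally, $n_\varepsilon/d\to(1+3\varepsilon)^{1/\beta}$, and $\varepsilon$ is arbitrary. ∎

### B. Two Backup Procedures

The first backup ignores the signs.

**Lemma III.2.** *If $\beta>1/2$ and the family is not binary, there is a backup with $O(\log b)$ bits, horizon polynomial in $b$, and $\eta\le\alpha^2$.*

*Proof.* The functions $1,x,x^2$ are linearly independent under $p_0$. Hence there is a function $\chi$ with $|\chi|\le1$ such that
$$
\mathbb E_\infty\chi(X)=\mathbb E_\infty[X\chi(X)]=0,\qquad \mathbb E_\infty[X^2\chi(X)]>0.
$$
By Taylor's theorem, its mean under $p_\mu$ is at least $c_0\mu^2$ for small $|\mu|$, where $c_0>0$.

Convert each observation into a random sign with conditional mean $\chi(X_n)$. Add these signs over consecutive blocks of length $N_1$. Stop when a block sum reaches $c_0N_1a_{3N_1}^2/2$.

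The second block starting at or after $\nu$ has ages in $(N_1,3N_1]$. Hoeffding's inequality bounds both its miss probability and the false alarm probability of any block by $\exp(-c_0^2N_1a_{3N_1}^4/8)$. This is at most $\alpha^2$ for $N_1=\lceil Cb^{1/(2\beta-1)}\rceil$. Thus (13) holds with $n_1=3N_1$. ∎

The second backup stores one block of $B$ observations at a time. At the end $n$ of the block, it computes
$$
V=\max_{n-2m<k\le n}\ \sum_{t=n-B+1}^nZ_{t,k}-\log(2m) \tag{15}
$$
and discards the data. Here $k\ge1$, and $m$ is a design parameter. These statistics are independent across blocks, and $\mathbb E_\infty e^V\le1$. When their sum is large, the backup examines the recent change points one at a time, as in serial-search acquisition [20].

**Lemma III.3.** *Suppose that $S$ lies between two fixed positive powers of $b$. For every family and every $\beta\in(0,1)$, there is a backup with $o(S)$ bits, horizon polynomial in $b$, and*
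$$
\eta\le\exp\big\{-c(S/\log^4b)^{1/\kappa}\big\}+C\alpha^2.
$$

See the Appendix for the proof.

### C. The Memory Required for Asymptotic Optimality

Let $\Delta(S,\alpha)$ denote the infimum over $\mathcal C_\alpha(S)$ of either WADD or SADD.

**Theorem III.2.** *In model (1), the following statements hold as $\alpha\to0$.*

*(a) Suppose that $\beta>1/2$ and the family is not binary. For every choice of signs, $\Delta(S,\alpha)\sim d$ whenever $S\ge\log^3b$.*

*(b) For every family, every $\beta\in(0,1)$ and every choice of signs, $\Delta(S,\alpha)\sim d$ whenever $S\ge b^\kappa\log^5b$.*

*(c) Suppose that $\beta<1/2$ and the signs come from a flat sequence, or that the family is binary and the signs are those of Theorem II.2. Then $\Delta(S,\alpha)=\alpha^{-1+o(1)}$ whenever $2\le S\le b^\kappa/\log^{10}b$. More precisely, for fixed $x\in(0,\kappa)$,*
$$
\Delta(\lceil b^x\rceil,\alpha)=\frac1\alpha\exp\big\{-b^{x/\kappa+o(1)}\big\}. \tag{16}
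$$

*Proof.* The lower bounds in (a) and (b) are (4).

For the upper bound in (a), combine Lemma III.1, Theorem III.1 and Lemma III.2. The memory is $o(\log^3b)$ because $1+1/\beta<3$.

For (b), use Lemma III.3 with $S=\lfloor b^\kappa\log^5b\rfloor$, for which $\eta=O(\alpha^2)$.

The lower bounds in (c) follow from (9). The upper bound in (16) follows from (14) and Lemma III.3. Finally, a geometric time with parameter $\alpha$ shows that $\Delta\le1/\alpha$ always. ∎

*Remark.* The growth function determines the optimal delay, but it does not determine the memory. If all signs are positive, repeat the proof of Lemma III.2 with a centered $\chi$ satisfying $\mathbb E_\infty[X\chi(X)]>0$. Its mean is then of order $\mu$, and a power of $\log b$ bits suffices for every $\beta$. For $\beta<1/2$, the same amplitudes with typical signs need about $b^\kappa$ bits.

*Remark.* The proof of Theorem III.1 shows that the list alone stops in time $(1+o(1))d$ with probability tending to one. The lower bounds come from the remaining event, on which the change is lost for a time of order $1/\alpha$. The additional memory is needed to make this event rare enough for the expected delay to be optimal.

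## IV. Extensions to Faster Growth and Vector Observations

For Gaussian observations, small memory continues to suffice when the change does not fade.

**Theorem IV.1.** *For the Gaussian family, with $\theta\le0$ in (1) and arbitrary signs, there is a procedure in $\mathcal C_\alpha$ with $O(\log^3b)$ bits and $\mathrm{WADD}\sim d$.*

*Proof.* The proof of (4) is unchanged, and (11) holds without an error term. Take $B=\lceil\log^2b\rceil$ and $m=\lceil g^{-1}(12b)\rceil$ in (15). Run the recursion $W_i=W_{i-1}^++V_i$ on the block statistics, starting from zero. Stop when $W_i\ge h$, or at $\tau_G$. The false alarm bound follows as in Lemma III.1.

Since $m=O(b)$, at every block end $n\in[\nu,\nu+2m)$ the statistic is at least
$$
\lambda_{n,\nu}-(2m/B+1)\log(2m)=\lambda_{n,\nu}-o(b).
$$
By (11), the delay exceeds $n_\varepsilon+B$ with probability at most $e^{-\varepsilon^2b}$. It exceeds $m+B$ with probability $O(\alpha^2)$. Since $B=o(d)$, we conclude as in Theorem III.1. ∎

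For observations of unbounded dimension, a fixed fraction of the whole window can be necessary. Consider a target moving along an infinite sensor array. Each $X_n=(X_n(1),X_n(2),\dots)$ consists of independent fair signs, except that coordinate $j$ has mean $a_j$ when the change has age $j$. Assume $1/2\ge a_1\ge a_2\ge\cdots>0$, and again put $g(n)=\frac12\sum_{j\le n}a_j^2$.

**Theorem IV.2.** *In this model, for $\alpha<1/8$ and integer $S\ge1$, every $\tau\in\mathcal C_\alpha(S)$ satisfies $\mathrm{SADD}(\tau)\ge e^{-8g(2S)}/(64\alpha)$.*

*Proof.* Work under $\mathbb P_\infty$ given $\tau>\ell$. For a fixed time $n>\ell$, put $u_j=\mathbb E[X_n(j)\mid M_{n-1},M_n]$. As in [14], Pinsker's inequality and independence of the coordinates give
$$
\sum_j\mathbb Eu_j^2\le2\sum_jI(X_n(j);M_n\mid M_{n-1})\le2S.
$$

The one-step divergence for age $j$ is $-\mathbb E\log(1+a_ju_j)\le a_j^2\mathbb Eu_j^2$. Since $u_j^2\le1$ and $a_j$ is nonincreasing, these divergences sum to at most $2g(2S)$. Sum over the $2N$ times and average over the $N$ change points. Some $\nu$ then has $D(\Pi_\infty\|\Pi_\nu)\le4g(2S)$, and (5) applies. ∎

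Thus, for $g(n)\asymp n^\beta$ with $0<\beta\le1$, any delay polynomial in $b$ requires $S\ge cd$ in this model. This includes the linear growth studied by Lai [7].

## V. Conclusion

We determined, up to powers of $\log|\log\alpha|$, the worst-case memory needed to attain the information bound for fading changes in exponential families. Above square-root growth, a short recursive list replaces the window unless the observations are binary. Below square-root growth, typical sign patterns require about $g^{-1}(|\log\alpha|)/|\log\alpha|$ bits. With less memory, the delay is close on a logarithmic scale to that of a procedure that ignores the data.

Three questions remain open. We have not determined the logarithmic factors. We have not determined the memory required at $\beta=1/2$ for non-binary families. For binary observations with $\beta\ge1/2$, our hard signs depend on the change point, as the model of [1] permits, and we do not know whether signs depending only on the age can be equally hard.

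## Appendix

### Proof of Lemma II.2

All expectations are taken with $X_t\sim p_0$. Write $[y]_r$ for $y$ clipped to $[-r,r]$. Put $r=\log^2T$, and let $\bar X$ be $X$ clipped coordinatewise at level $r$. Define
$$
\zeta_J=\langle m_J,X\rangle,\qquad \bar\zeta_J=[\langle m_J,\bar X\rangle]_1,\qquad f_J=\mathbb E[e^{\bar\zeta_J}\mid M]\in[e^{-1},e].
$$
Chernoff's bound, with parameter $ar$ for $\zeta_J$ and $a$ for each $X_t$, gives $\mathbb P(\zeta_J\ne\bar\zeta_J)\le CTe^{-ar}$. Also $\mathbb Ee^{2|\zeta_J|}\le C$. By the Cauchy-Schwarz inequality, $\mathbb E|\zeta_J-\bar\zeta_J|$ and $\mathbb E|e^{\zeta_J}-e^{\bar\zeta_J}|$ are both $o(T^{-2})$.

We have
$$
D(P_0\|P_J)=\log\mathbb Ee^{\zeta_J}-\mathbb E\log\mathbb E[e^{\zeta_J}\mid M].
$$
This is the sum of the left sides of the following three inequalities:
$$
\begin{aligned}
\log\mathbb Ee^{\zeta_J}-\log\mathbb Ef_J&\le e\,\mathbb E|e^{\zeta_J}-e^{\bar\zeta_J}|,\\
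\log\mathbb Ef_J-\mathbb E\log f_J&\le\tfrac12e^2\operatorname{Var}f_J,\\
\mathbb E\log f_J-\mathbb E\log\mathbb E[e^{\zeta_J}\mid M]&\le e^2\,\mathbb E|\zeta_J-\bar\zeta_J|.
\end{aligned}
$$
The first uses $\log y\le y-1$, and the second uses Taylor's theorem. The third is Jensen's inequality under the conditional law tilted by $e^{\bar\zeta_J}$. It remains to bound $\sum_J\operatorname{Var}f_J$.

The function $\varphi(y)=e^{[y]_1}$ is the difference of the convex $e$-Lipschitz functions $\varphi(y)+e(y-1)^+$ and $e(y-1)^+$. For a unit vector $w$, put
$$
F_w(x)=\sum_Jw_J\varphi(\langle m_J,x\rangle).
$$
Separating the positive and negative $w_J$ shows that $F_w$ is a difference of two convex $e\sqrt\Gamma$-Lipschitz functions.

Talagrand's inequality [23] states that a convex 1-Lipschitz function of independent variables in $[-r,r]$ deviates from its median by at least $t$ with probability at most $4e^{-t^2/(16r^2)}$. Hence $F_w(\bar X)-\mathbb EF_w(\bar X)$ is sub-Gaussian with variance proxy $\sigma^2=Cr^2\Gamma$.

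If $\mathbb P(M=y)=\pi_y>0$, Jensen's inequality applied to the moment generating function gives
$$
\sum_Jw_J\big(f_J(y)-\mathbb Ef_J\big)\le\sigma\sqrt{2\log(1/\pi_y)}.
$$
Maximize over $w$, square, and average over $y$. We obtain $\sum_J\operatorname{Var}f_J\le2\sigma^2S\log2$, which proves (6). ∎

### Proof of Lemma II.3

There are too many procedures for a union bound. We instead approximate the likelihood ratio of any procedure by an average of functions with $O(TK)$ parameters, and take the union bound over those functions. Throughout, $I$ ranges over the dyadic subintervals of $(0,T]$, and $I_1,I_2$ are its left and right halves.

**Step 1: A class of functions.** For an integer $v\in[1,T]$, put $\sigma=e\rho\sqrt v$ and $\delta=2K^2\sigma$. Consider only those $v$ for which $\delta\le1/K$.

Let $z\in[-\rho,\rho]^T$, and let $u=(u_t^I)_{I,\,t\in I}$ have entries in $[-1,1]$. Set $G_t^{\{t\}}=1$, and define recursively
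$$
F_I(z,u)=\sum_{t\in I}z_tu_t^IG_t^I,\qquad
G_t^I=\begin{cases}G_t^{I_1},&t\in I_1,\\ (1+[F_{I_1}]_\delta)\,G_t^{I_2},&t\in I_2.\end{cases} \tag{17}
$$
Then $G_t^I$ depends on $z$ only through the coordinates before $t$, and $|G_t^I|\le(1+\delta)^K\le e$.

Write $z_J=(z_{t,J})_t$. We claim that, with positive probability,
$$
\sum_{J=1}^{2T}\big(|F_I(z_J,u)|-\delta\big)^+\le C\sigma K|I| \tag{18}
$$
for all $v$, all $I$ and all $u$ with $\|u^I\|^2\le v$.

For fixed $v,I,u$, the variables $F_I(z_J,u)$ are independent over $J$. Each is a martingale sum with increments bounded by $e\rho|u_t^I|$, so it is sub-Gaussian with variance proxy $\sigma^2$. Consequently,
$$
\mathbb E\exp\Big\{\frac\delta{\sigma^2}(|F_I|-\delta)^+\Big\}\le1+2e^{-\delta^2/(2\sigma^2)}\le1+\frac2T.
$$
The sum in (18) therefore exceeds $y\sigma^2/\delta$ with probability at most $e^{4-y}$.

Suppose that each entry of $u$ changes by at most $\gamma$. For $|I|=2^k$, (17) shows that $F_I$ changes by at most $\rho\gamma L_k$, where
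$$
L_k\le eT\Big(1+\sum_{i<k}L_i\Big),\qquad\text{so that}\qquad L_k\le(4T)^{K+1}.
$$
Round the entries toward zero to multiples of $\gamma=(4T)^{-K-2}$. This preserves the norm constraint and changes the sum in (18) by at most $\rho$.

The function $F_I$ involves at most $(K+1)|I|$ entries, so there are at most $e^{CK^3|I|}$ rounded arrays. Take $y=C'K^3|I|$ with $C'$ large. A union bound over these arrays, $I$ and $v$ proves (18). Fix an outcome $(z_J)$ for which it holds.

**Step 2: Representing the likelihood ratio.** Fix a procedure and put $v=\min(T,\lceil4S+24K\rceil)$. If $\delta>1/K$, the right side of (10) exceeds 1 for large $C$. We may thus assume $\delta\le1/K$.

All expectations now refer to fair inputs $Y_t$. Let $\mathcal G_t$ be generated by the inputs and states up to time $t$. For $I=(l,l']$, write $\partial I=(M_l,M_{l'})$. For $u$, take the drift of the inputs conditioned on the final state:
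$$
u_t^I=\mathbb E[Y_t\mid\mathcal G_{t-1},M_{l'}]=\mathbb E[Y_t\mid M_{t-1},M_{l'}].
$$
This random array does not depend on $z$. With this choice, $F_I$ is a function of $M_l,\dots,M_{l'}$, and $G_t^I$ is $\mathcal G_{t-1}$-measurable.

For fixed $z$, define
$$
\phi_I=\mathbb E\Big[\prod_{t\in I}(1+z_tY_t)\Bigm|\partial I\Big],\qquad
A_I=1+\mathbb E[F_I\mid\partial I],\qquad
\bar A_I=1+\mathbb E\big[[F_I]_\delta\mid\partial I\big].
$$
Thus $\phi_I$ is the likelihood ratio of the transition across $I$. Put
$$
e_I=\mathbb E|\phi_I-A_I|,\qquad c_I=\mathbb E(|F_I|-\delta)^+\ge\mathbb E|A_I-\bar A_I|.
$$

Let $\Phi_I=1+\sum_{t\in I}z_tY_tG_t^I$. The tower property gives $A_I=\mathbb E[\Phi_I\mid\partial I]$, so $e_I=0$ for singletons. By (17),
$$
\Phi_I=\Phi_{I_1}+(1+[F_{I_1}]_\delta)(\Phi_{I_2}-1).
$$
Given the two end states and the middle state, the halves are independent, and the law of each depends only on its own end states. Therefore
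$$
\phi_I=\mathbb E[\phi_{I_1}\phi_{I_2}\mid\partial I],\qquad
A_I=\mathbb E[A_{I_1}+\bar A_{I_1}(A_{I_2}-1)\mid\partial I].
$$
The difference of the two integrands equals
$$
(\phi_{I_1}-A_{I_1})\phi_{I_2}+(A_{I_1}-\bar A_{I_1})(\phi_{I_2}-1)+\bar A_{I_1}(\phi_{I_2}-A_{I_2}).
$$
Since $\phi_{I_2}\ge0$ and $\mathbb E[\phi_{I_2}\mid\partial I_1]=1$, it follows that
$$
e_I\le e_{I_1}+2c_{I_1}+(1+\delta)e_{I_2}.
$$
Iterate over the $K$ levels, and use $\mathbb E|A_I-1|\le\delta+c_I$ at the root. For $z=z_J$, this gives
$$
2\,\mathrm{TV}(P_J,P_0)\le\mathbb E|\phi_{(0,T]}-1|\le\delta+2e\sum_I\mathbb E\big(|F_I(z_J,u)|-\delta\big)^+. \tag{19}
$$

**Step 3: The size of the drift.** Fix $I=(l,l']$, and set
$$
E_1=\frac12\sum_{t\in I}u_t^IY_t-\frac18\|u^I\|^2,\qquad
E_2=-\frac12\sum_{t\in I}u_t^I(Y_t-u_t^I)-\frac18\|u^I\|^2.
$$
If $M_{l'}$ is replaced by a fixed state in the formula for $u_t^I$, the coefficients become predictable; undefined values are set to zero. The corresponding $e^{E_1}$ then has mean at most 1. Summing over states gives $\mathbb Ee^{E_1}\le2^S$.

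In the filtration enlarged by $M_{l'}$, the variables $Y_t-u_t^I$ are martingale differences with range of length 2. Hoeffding's lemma gives $\mathbb Ee^{E_2}\le1$. Since $E_1+E_2=\|u^I\|^2/4$, the Cauchy-Schwarz inequality yields
$$
\mathbb Ee^{\|u^I\|^2/8}\le2^{S/2},\qquad\text{and hence}\qquad \mathbb P(\|u^I\|^2>v)\le T^{-3}.
$$

Average (19) over $J$. Use (18) when $\|u^I\|^2\le v$, and $|F_I|\le e\rho|I|$ otherwise. Since $\sum_I|I|=(K+1)T$, the average total variation is at most $CK^2\sigma$. As $v\le CKS$, this proves (10). ∎

### Proof of Lemma III.3

Let $B=\lfloor S/\log^2b\rfloor$, and let $m$ be the largest multiple of $B$ with $Ba_m^2\ge\log^2b$. Since $2\theta<1$, we have $m/B\to\infty$. Put
$$
H=\frac{ma_{2m}^2}{16}\asymp(S/\log^4b)^{1/\kappa}.
$$
Divide time into *epochs* of length $m$. An epoch is *flagged* if its $m/B$ block statistics (15) sum to at least $H$.

Fix a large integer $R'$. Choose $N_2$ so that $N_2a_{n_1}^2\ge24b$, where $n_1=2(R'+1)mN_2$. Since $2\theta<1$, both $N_2$ and $n_1$ can be taken polynomial in $b$.

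When a flagged epoch ends at time $n$, abandon any search in progress and start a new one. The search takes each $k\ge1$ in $(n-(R'+1)m,n]$ in turn, and sums $Z_{t,k}$ over the next $N_2$ observations. It raises an alarm if the sum reaches $h$.

The total memory is $O(B\log b)=o(S)$. At most one test starts at any time, and each has conditional false alarm probability at most $e^{-h}=\alpha/6$. This gives the first part of (13). For the second part, consider three possible failures.

1. *The first epoch starting at or after $\nu$ is not flagged.* In this epoch, $k=\nu$ is among the candidates in (15), and $v\ge8H$. The penalties total $(m/B)\log(2m)=o(H)$. By (11) with $u=1/2$, this failure has probability at most $e^{-H}$.

2. *An epoch starting in $[\nu+R'm,\nu+n_1]$ is flagged.* Under $\mathbb P_\infty$, an epoch is flagged with probability at most $e^{-H}$. On these epochs, $v\le8(R'/2)^{-2\theta}H$. For large $R'$, (12) bounds the total probability by $n_1e^{-H/4}$.

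3. *The test of the true change point fails.* Outside the first two failures, the last flagged epoch before $\nu+n_1$ ends at one of at most $R'+1$ times in $[\nu,\nu+(R'+1)m)$. Its search runs uninterrupted and tests $k=\nu$ before age $n_1$, with $v\ge12b$. By (11) and a union bound over these times, this test fails with probability at most $(R'+1)\alpha^2$.

All three events are determined by post-change observations. Since $H$ is at least a positive power of $b$, the factor $n_1$ is absorbed into the exponent, and the stated bound on $\eta$ follows. ∎
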